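# Consistency of ABC-SMC² by reduction to a single particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABC-SMC² estimates the static parameter and the current state of a state space model whose emission distribution can be simulated but not evaluated. The main theorem of Ebert, Pudlo, Mengersen, Wu and Drovandi (2019) concerns this algorithm with fixed thresholds and no parameter resampling. It asserts almost sure convergence as the number of parameter particles grows, however few state particles are used.

We give a short proof. The particle filter is dismantled one stage at a time, without changing its mean, until a single importance sampling path remains. The only calculation made on the particle system is a finite average. The proof allows unbounded weights and all integrable test functions. An example shows that the support hypothesis of the theorem must refer to the ABC likelihood.

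## 1. Introduction

### 1.1 Likelihood-free inference for parameters and states

Approximate Bayesian computation (ABC) replaces an intractable likelihood with the probability that simulated data fall close to the observations. Jasra et al. (2012) make this replacement at each stage of a particle filter. The SMC² algorithm of Chopin et al. (2013) handles an unknown static parameter by attaching a filter to each of $N_\theta$ parameter values. Ebert et al. (2019) combine the two methods, and their Theorem 3 asserts consistency as $N_\theta\to\infty$.

Under their hypotheses the filters are independent, so the strong law of large numbers applies, as in the importance sampling squared method of Tran et al. (2013). The work lies in finding the mean output of one filter, whose $N_x$ particles interact through resampling.

### 1.2 Earlier proofs

This mean is classical (Del Moral, 2004, Proposition 7.4.1). We know of three ways to compute it.

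*Forward induction* integrates out the last generation given the past. This produces a new test function, to which the induction hypothesis is applied. Ebert et al. (2019, Appendix A) proceed in this way; see also Vergé et al. (2015).

The *martingale proof* introduces the conditional expectations of the future weights and uses the backward recursion that links them. Webber (2019, Theorem 2.4) gives a compact version, with separate calculations for initialisation, resampling and mutation.

The *extended space proof* compares the joint law of all particles and ancestors with a second law that has a distinguished lineage (Andrieu et al., 2010; Chopin et al., 2013, Proposition 1). Finke et al. (2026) develop this approach for general resampling schemes.

### 1.3 Contribution and plan

We stop the filter at time $s$, draw one particle, and let it finish alone. Averaging over that draw gives an average of $N_x$ copies of the same experiment stopped at time $s-1$. The mean therefore does not depend on $s$, and at $s=0$ the experiment is ordinary importance sampling. No recursion on test functions, martingale or joint density of the particles is needed. The model enters only once, after resampling has been removed.

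The cancellation behind the averaging step is the known fact that a resampled particle is properly weighted by the average weight (Naesseth et al., 2015, Section 3.2; Martino et al., 2018). Changing one stage at a time is the familiar hybrid argument, and Ścibior et al. (2018) also validate particle filters through transformations that preserve the mean. The closest proof is the martingale one, with which we compare ours in Section 5.

Section 2 fixes the model. Section 3 describes the algorithm and proves the theorem from one proposition, whose proof is in Appendix A. Section 4 contains the example on the support hypothesis.

## 2. Background

The parameter $\theta$ has prior density $\pi(\theta)$. Given $\theta$, the states form a Markov chain with transition density $p(x_s|x_{s-1},\theta)$, and the emission density is $p(y_s|x_s,\theta)$. A fixed dummy state $x_0$ lets us write the initial density as $p(x_1|x_0,\theta)$. Densities are taken with respect to $\sigma$-finite measures, and all functions are measurable.

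Fix a time $t\ge1$, observations $y_{1:t}$ and a distance $d$. For a threshold $\epsilon_s$, the ABC likelihood at time $s$ is
$$
g_s(x,\theta)=\int p(\tilde y|x,\theta)\,\mathbf 1\{d(\tilde y,y_s)\le\epsilon_s\}\,d\tilde y .
$$

## 3. Methodology

### 3.1 Targets

Ebert et al. obtain each target from the previous one by applying the transition, multiplying by $g_s$ and normalising. If we postpone the normalisations, the expectation of $\varphi(x_t,\theta)$ under their target $\pi_{\epsilon_{1:t}}(x_t,\theta|y_{1:t})$ is $\gamma_t(\varphi)/\gamma_t(1)$, where
$$
\gamma_t(\varphi)=\int \varphi(x_t,\theta)\,\pi(\theta)\prod_{s=1}^t p(x_s|x_{s-1},\theta)\,g_s(x_s,\theta)\;d\theta\,dx_{1:t}. \tag{1}
$$
We have $\gamma_t(1)\le1$, and the definition of the target presupposes $\gamma_t(1)>0$.

### 3.2 The algorithm

Given $\theta$, a *move* at time $s$ from a state $x'$ draws $x$ from a proposal $q_s(\cdot|x',\theta)$, and then draws $\tilde y(1),\dots,\tilde y(N_y)$ independently from $p(\cdot|x,\theta)$. It returns the state $x$ and the weight
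$$
w=\frac{p(x|x',\theta)}{q_s(x|x',\theta)}\times\frac1{N_y}\sum_{i=1}^{N_y}\mathbf 1\{d(\tilde y(i),y_s)\le\epsilon_s\}. \tag{2}
$$
Every move uses fresh random numbers.

A *filter* draws $\theta\sim\pi$ and starts from $Z_0=1$, $x_0^n=x_0$ and $W_0^n=1/N_x$, for $n=1,\dots,N_x$. At time $s\geq 1$, independently for each $n$, it draws one particle of time $s-1$ with probabilities $W_{s-1}^{1:N_x}$ and moves it, obtaining $(x_s^n,w_s^n)$. It then sets
$$
Z_s=Z_{s-1}\,\frac1{N_x}\sum_{k}w_s^k,\qquad W_s^n=\frac{w_s^n}{\sum_k w_s^k}.
$$
If all the weights vanish, $Z$ is zero from then on. We put $W_s^n=1/N_x$ in that case, which keeps the later draws defined and changes no estimate. In both cases,
$$
Z_sW_s^n=\frac1{N_x}Z_{s-1}w_s^n. \tag{3}
$$

The output of the filter is
$$
S(\varphi)=Z_t\sum_{n}W_t^n\,\varphi(x_t^n,\theta).
$$
ABC-SMC² runs filters $m=1,2,\dots$ and combines the first $N_\theta$ outputs into
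$$
\hat\varphi_t=\sum_{m=1}^{N_\theta}S^m(\varphi)\Big/\sum_{m=1}^{N_\theta}S^m(1),
$$
with $0/0=0$. The full algorithm can also resample the parameters and calibrate the thresholds. The theorem of Ebert et al. excludes both steps.

### 3.3 Theoretical results

The hypotheses are as follows.

- **(A1)** For all $s\le t$, $x'$ and $\theta$, the measure $p(x|x',\theta)\,g_s(x,\theta)\,dx$ is absolutely continuous with respect to $q_s(x|x',\theta)\,dx$.
- **(A2)** No resampling of the parameters takes place.
- **(A3)** The thresholds are deterministic.

Ebert et al. write the first hypothesis as $p(\cdot|x_{s-1},y_s,\theta)\ll q_s(\cdot|x_{s-1},\theta)$. We take this conditional law in the ABC model. If it is taken in the exact model, their condition implies (A1) whenever $p(y_s|x,\theta)>0$ on $\{g_s>0\}$, but in general it does not suffice for the theorem (Section 4). The choice $q_s=p$ used in their examples always satisfies (A1).

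A *solo run* from a state $x$ at time $s\le t$ makes successive moves at times $s+1,\dots,t$, starting from $x$, with no resampling. Its *score* is the product of the weights of these moves, multiplied by $\varphi(\text{final state},\theta)$. For $s=t$, the score is just $\varphi(x,\theta)$.

**Proposition 1.** *Let $\varphi\ge0$, and let $R_0$ be the score of a solo run from $x_0$ at time $0$, with $\theta\sim\pi$. For a filter with deterministic thresholds and any $N_x\ge1$,*
$$
\mathbb E\,S(\varphi)=\mathbb E\,R_0 .
$$

The proof is in Appendix A. The main result follows by importance sampling.

**Theorem 2.** *Suppose that (A1)–(A3) hold, and fix $N_x,N_y\ge1$. Let $\varphi$ be integrable under the target, for instance bounded. As $N_\theta\to\infty$,*
$$
\hat\varphi_t\longrightarrow\iint \varphi(x_t,\theta)\,\pi_{\epsilon_{1:t}}(x_t,\theta|y_{1:t})\,d\theta\,dx_t\qquad\text{almost surely.}
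$$

*Proof.* By linearity we may take $\varphi\ge0$. In a solo run from time $0$, the pair $(\theta,x_{1:t})$ has density $\pi(\theta)\prod_s q_s(x_s|x_{s-1},\theta)$. Given this pair, the $t$ acceptance proportions in (2) are independent, with means $g_s(x_s,\theta)$. The factors $q_s$ cancel, so $\mathbb E R_0$ is the integral (1) restricted to $\{\prod_s q_s>0\}$. By (A1), the integrand vanishes almost everywhere outside this set. Proposition 1 thus gives $\mathbb E\,S(\varphi)=\gamma_t(\varphi)<\infty$.

By (A2) and (A3), the filters are independent and identically distributed. The strong law of large numbers gives
$$
\frac1{N_\theta}\sum_{m=1}^{N_\theta}S^m(\varphi)\longrightarrow\gamma_t(\varphi)\qquad\text{almost surely.}
$$
Divide by the same statement for $\varphi\equiv1$, whose limit is $\gamma_t(1)>0$. ∎

The mean and the limit obtained along the way are Propositions 1 and 2 of Ebert et al.

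## 4. Example

We show that (A1) cannot be replaced by domination of the exact conditional law. Take $t=1$ and a model that does not depend on $\theta$:
$$
x_1\sim U(-2,2),\qquad y_1|x_1\sim U(x_1-1,\,x_1+1).
$$
Let $y_1=0$, $\epsilon_1=1$ and $d(y,y')=|y-y'|$. The exact conditional law of $x_1$ is $U(-1,1)$, and we use it as the proposal.

Here $g_1(x)=(2-|x|)/2$ on $(-2,2)$, so the target has density $(2-|x|)/4$. The function $\varphi=\mathbf 1\{|x_1|>1\}$ has target expectation $1/4$. No particle ever leaves $(-1,1)$, so $\hat\varphi_1=0$ for every $N_\theta$.

The proof of Theorem 2 also covers such cases. With no support hypothesis, it shows that $\hat\varphi_t\to\gamma_t^q(\varphi)/\gamma_t^q(1)$ almost surely, where $\gamma_t^q$ is the integral (1) restricted to $\{\prod_s q_s>0\}$. The only exception is $\gamma_t^q(1)=0$, when every output is almost surely zero. Our reading of (A1) therefore loses no case in which the original conclusion is true.

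## 5. Discussion and Conclusion

The theorem holds because a filter with $N_x$ particles has the same mean as a filter with one particle. The proof of this fact uses only identity (3) and the order in which the algorithm makes its draws. It does not use the form of the weights, the value of $N_y$ or (A1).

Replacing the scores in Appendix A by their conditional means recovers the martingale of Webber (2019, Theorem 2.4). By keeping the runs themselves, we avoid those conditional means, their recursion, and the calculations for mutation and initialisation. All of these are replaced by the observation that a move followed by a solo run is a solo run. The classical proofs can also be written briefly, so the saving over them lies mainly in the constructions needed, and less in length.

Like the original theorem, Theorem 2 makes no claim about calibrated thresholds or parameter rejuvenation.

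## Appendix A. Proof of Proposition 1

All variables below are nonnegative, so their expectations exist in $[0,\infty]$. For $0\le s\le t$, define $R_s$ by the following experiment.

> Run the filter up to time $s$ and draw one particle with probabilities $W_s^{1:N_x}$. Make a solo run from it, with the same $\theta$, and multiply the score by $Z_s$.

For $s=0$, this is the variable $R_0$ of the statement.

Let $s\ge1$. The law of $R_s$ is unchanged if we first make a solo run from every particle $x_s^n$, with score $V_s^n$, and only then draw the particle. Averaging over this draw and using (3),
$$
\mathbb E\,R_s=\mathbb E\sum_{n=1}^{N_x}Z_sW_s^nV_s^n=\frac1{N_x}\sum_{n=1}^{N_x}\mathbb E\big(Z_{s-1}\,w_s^nV_s^n\big). \tag{4}
$$

The filter produced $x_s^n$ by drawing one particle of time $s-1$ with probabilities $W_{s-1}^{1:N_x}$ and moving it. That move, followed by the solo run from $x_s^n$, is a solo run from the drawn particle, with score $w_s^nV_s^n$. Hence each $Z_{s-1}w_s^nV_s^n$ has the law of $R_{s-1}$, and (4) reads $\mathbb E R_s=\mathbb E R_{s-1}$.

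For $s=t$ we have $V_t^n=\varphi(x_t^n,\theta)$, so the middle term of (4) is $\mathbb E\,S(\varphi)$. Therefore $\mathbb E\,S(\varphi)=\mathbb E R_t=\dots=\mathbb E R_0$. ∎
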